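# How Far the Horizon Must Shrink in Event-Triggered Nonlinear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashimoto, Adachi and Dimarogonas obtained a disturbance bound for event-triggered model predictive control that depends on neither the radius $D$ of the state domain nor the input gain $G$. They did so by letting the prediction horizon shrink towards zero. In this paper, we determine within a factor of two where the shrinking may stop when updates are frequent. We consider quadratic costs, convex input constraints, no state constraints, and plants with Lipschitz constant $L$ in the norm of the state weight. Under a standard terminal condition, the horizon may be frozen at any value below $3.43/L$ and a bound independent of $D$ and $G$ survives, provided that the update instants avoid a small set computed from the current plan. Conversely, for every $h>2\pi/L$ and every upper bound on the horizon, we construct planar plants on which each scheme that always looks at least $h$ ahead is stalled forever by a disturbance of size $O(\max\{1/D,e^{-cG}\})$. For constant horizons, we show that this order is sharp up to the constant in the exponent.

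## 1 Introduction

Model Predictive Control (MPC) computes its input by repeatedly solving an Optimal Control Problem (OCP) for a nominal model. Event-triggered and self-triggered variants save computation by solving it less often. A convergence theorem for such a scheme has to say how large a disturbance can be accepted.

Most such theorems use the optimal cost as a Lyapunov function. The unused part of the old input is applied from the new state, and the increase in cost is bounded through a Lipschitz constant of the stage cost [4,5,6]. For a quadratic cost, this constant is proportional to the radius $D$ of the state domain, so the accepted disturbance is of order $1/D$. In [7], the predicted states are confined by an additional constraint. In [8,9], inherent robustness is proved with a margin that depends on the plant and the region considered. Recent results work on sublevel sets of the cost [12] or under cost controllability [13], and global results are known for stable linear plants [11].

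In [1], Hashimoto, Adachi and Dimarogonas removed $D$ by a different route. They shorten the horizon at every update, so that the time needed to reach the terminal set replaces the cost in the convergence proof. Their bound involves neither $D$ nor the gain $G$ with which the input acts. Variable horizons also appear in [2] and, later, in [10]. It remained unclear whether the shrinking is necessary, or whether it only circumvents a weak estimate.

In this paper, we show that the answer depends on the product of the horizon and the Lipschitz constant $L$ of the plant. Under the assumptions of Section 2, we prove the following.

1. **The shrinking may stop below $3.43/L$.** With such a floor on the horizon, there is still a disturbance bound independent of $D$ and $G$. The update instants must avoid a set of arbitrarily small relative measure (Theorems 1(ii) and 2).
2. **It may not stop above $2\pi/L$.** Suppose that the horizon is bounded and that each plan is replaced at least $h>2\pi/L$ before its end. Then on suitable planar plants a disturbance of size $C\max\{1/D,e^{-G/C}\}$ prevents convergence, whatever the triggering rule (Theorem 3).
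3. **This loss has the right order.** Every constant horizon $T$ accepts disturbances of size $c\max\{1/D,G^{-1/2}e^{-2GT}\}$ (Theorem 1(i)). The first term is the classical one. The second shows that, for bounded input gain, the domain can be removed from the cost-based analysis altogether.

The positive results come from two feasible candidates. One attenuates the old input, and the other plays it slightly faster. Both use the contraction in the terminal region to buy a reduction in cost, which grows with the size of the plan as fast as the effect of the disturbance does. Reparametrizing time is a classical variation in optimal control. To our knowledge, neither candidate has been used to obtain such robustness bounds.

The counterexample differs from those in [14], where the margin is zero. Our plants satisfy the hypotheses of [1] with common constants, so the scheme of [1] has one positive margin on all of them. In [15], a small input penalty destabilizes receding horizon control of non-minimum phase systems. Here the nominal loop converges and every OCP stays feasible, but the optimizer postpones an expensive manoeuvre forever.

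Section 2 states the problem, and Section 3 constructs the candidates. Section 4 gives the algorithm, whose convergence is proved in Section 5. Section 6 presents the counterexample, and Section 7 concludes.

**Notations.** We write $|x|$ for the Euclidean norm, $\|x\|_P=(x^\top Px)^{1/2}$, and $\|\cdot\|_2$ for the $L^2$ norm on the interval at hand. Also, $a_+=\max\{a,0\}$.

## 2 Problem formulation

### 2.1 Dynamics and optimal control problem

Consider the plant
$$\dot x=f(x,u)+w,\qquad u(t)\in\mathcal U,$$
with measurable inputs and a positive definite stage cost $x^\top Qx+u^\top Ru$. After linear changes of coordinates, the stage cost is
$$\ell(x,u)=|x|^2+|u|^2 .$$
All constants below refer to these coordinates.

**Assumption 1.** The set $\mathcal U$ is compact and convex and contains $0$. The map $f$ is $C^2$, $f(0,0)=0$, and for some $L>0$,
$$|f(x,u)-f(y,u)|\le L|x-y|\qquad (x,y\in\mathbb R^n,\ u\in\mathcal U).$$

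**Assumption 2.** There are $P\succ0$, $K$ and $0<\varepsilon_f<\varepsilon$ such that, on $\Phi=\{\|x\|_P\le\varepsilon\}$,
$$Kx\in\mathcal U,\qquad 2x^\top Pf(x,Kx)\le-\tfrac12\ell(x,Kx).\tag{1}$$

Such ingredients exist when the linearization is stabilizable and $0$ is interior to $\mathcal U$; see [3] and [1, Lemma 1]. Put $V_f(x)=\|x\|_P^2$, $\Phi_f=\{\|x\|_P\le\varepsilon_f\}$, and
$$\lambda=\tfrac14\lambda_{\min}\big(P^{-1/2}(I+K^\top K)P^{-1/2}\big).$$
Under $u=Kx$, the norm $\|x\|_P$ decays in $\Phi$ at rate at least $\lambda$ when $w=0$, and $\Phi$ is invariant when $\|w\|_P\le\lambda\varepsilon$.

**Problem 1 (OCP).** Given $x(t_k)$ and a horizon $T_k$, minimize
$$\int_{t_k}^{t_k+T_k}\ell(\hat x,\hat u)\,dt+\beta V_f(\hat x(t_k+T_k))$$
subject to $\dot{\hat x}=f(\hat x,\hat u)$, $\hat x(t_k)=x(t_k)$, $\hat u\in\mathcal U$ and $\hat x(t_k+T_k)\in\Phi_f$.

Here $\beta\ge0$ is fixed, and $\beta=0$ gives the cost used in [1]. As in [1], we suppose that the minimum is attained whenever the problem is feasible. A minimizer is called a *plan*, and its cost is $V_k$. Let $\mathcal X(T)$ be the feasible set for horizon $T$. By (1), it increases with $T$ and contains every plan of horizon $T$.

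**Assumption 3.** We have $\ell_1<\ell_0$, where
$$\ell_0=\min_{x\in\partial\Phi}|x|^2,\qquad \ell_1=(1-\beta/2)_+\max_{x\in\Phi_f}\ell(x,Kx).$$

This is the usual condition that makes the nominal cost decrease outside $\Phi$ under a constant horizon. It holds for every $\beta\ge2$, and for $\beta=0$ if $\varepsilon_f/\varepsilon$ is small enough.

### 2.2 Schemes and uniform constants

**Definition 1.** A *scheme* causally selects horizons $T_k$ and update instants $t_k$ without a finite accumulation point, with $0<\Delta_k:=t_{k+1}-t_k\le T_k$. It applies the $k$th plan on $[t_k,t_{k+1})$ and switches to $u=Kx$ when the state enters $\Phi$. It *succeeds* if this happens in finite time and all earlier OCPs are feasible.

Let $T$ be the largest horizon used. We denote by $D\ge1$ and $G\ge1$ bounds on the domain and on the input gain:
$$\mathcal X(T)\subset\{|x|\le D\},\qquad |f(x,u)-f(x,u')|\le G|u-u'|\tag{2}$$
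for all $x$ and all $u,u'\in\mathcal U$. The value $G=\infty$ is allowed. Because of our normalization, decreasing the weight $R$ increases $G$.

A constant is *uniform* if it depends only on $L,P,K,\varepsilon,\varepsilon_f,\beta,T$ and on the design parameters $h,\Gamma$ introduced below. In particular, it does not depend on $D$, $G$ or the initial state.

We use the following result of [1]. Let $L_f$ be a Lipschitz constant of $f$ in the norm $\|\cdot\|_P$, let $T_k^*$ be the time the $k$th plan takes to reach $\Phi_f$, and fix $\alpha\in(0,1)$. Suppose that
$$\|w\|_P\le\tilde w:=(1-\alpha)\lambda\varepsilon_fe^{-L_fT_0^*}.\tag{3}$$
If $\Delta_k\le T_k^*\le T_0^*$ and $\|x(t_{k+1})-\hat x(t_{k+1})\|_P\le(\varepsilon-\varepsilon_f)e^{-L_fT_k^*}$, then
$$x(t_{k+1})\in\mathcal X(T_k^*-\alpha\Delta_k)\tag{4}$$
by [1, Theorem 1]. This does not involve the cost. The triggering rule in [1, Algorithm 1] enforces the bounds on the elapsed time and on the error at all times up to the next update. It waits at least $\min\{T_k^*,\underline\Delta\}$, for some $\underline\Delta>0$ independent of $k$.

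## 3 Feasibility analysis

In this section the horizon is a constant $T$, and we study one update. Write $\Delta=\Delta_k$ and $S=T-\Delta$. The unused part of the $k$th plan is its *tail*,
$$(\bar x,\bar u)(t)=(\hat x,\hat u)(t_{k+1}+t),\qquad 0\le t\le S .$$
Set
$$e=x(t_{k+1})-\bar x(0),\qquad E=\int_0^S\ell(\bar x,\bar u)\,dt,\qquad I_k=\int_{t_k}^{t_{k+1}}|\hat x|^2dt .$$
The first lemma is the standard dual-mode argument, with some room left for modifying the tail.

**Lemma 1.** *There are uniform constants $a,b,\sigma_0>0$ with the following property. Suppose that $x(t)\notin\Phi$ and $|x(t)-\hat x(t)|\le\sigma_0T$ on $[t_k,t_{k+1}]$. Then*
$$I_k\ge\ell_0\Delta/2.\tag{5}$$
*Suppose also that some nominal trajectory from $x(t_{k+1})$, with inputs in $\mathcal U$, has duration $S'$, running cost $E'$ and end point $y_e$ satisfying*
$$S-a\Delta\le S'\le S,\qquad \|y_e\|_P\le\|\bar x(S)\|_P+a\Delta,\qquad E'\le E+bI_k.\tag{6}$$
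*Then the OCP is feasible at $t_{k+1}$, and $V_{k+1}\le V_k-bI_k$.*

**Proof.** Fix $b\in(0,1/2)$ with $\ell_1<(1-2b)\ell_0$, and put $\bar p=\lambda_{\max}(P)^{1/2}$. On $[t_k,t_{k+1}]$ we have $\|\hat x\|_P\ge\varepsilon-\bar p\sigma_0T$. For small $\sigma_0$, this gives
$$I_k\ge\ell_0(1-\bar p\sigma_0T/\varepsilon)^2\Delta,$$
and hence (5).

Take $a\le\min\{\lambda\varepsilon_f,(\varepsilon-\varepsilon_f)/T\}$. Then $y_e\in\Phi$, so the trajectory can be continued with $u=Kx$ for the remaining time $T-S'\in[\Delta,(1+a)\Delta]$. The final state has $P$-norm at most $\varepsilon_f(1+\lambda\Delta)e^{-\lambda\Delta}\le\varepsilon_f$. This proves feasibility.

Along the continuation, (1) gives $\ell+\beta\dot V_f\le\ell_1(1+aT/\varepsilon_f)^2$. Its running cost plus the terminal cost is therefore at most
$$\beta V_f(\bar x(S))+\big[2\beta\varepsilon a+\ell_1(1+a)(1+aT/\varepsilon_f)^2\big]\Delta .$$
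For small $a$ and $\sigma_0$, the last term is at most $(1-2b)I_k$. Since $V_k\ge I_k+E+\beta V_f(\bar x(S))$, the claim follows. $\square$

We call a trajectory satisfying (6) a *candidate*. The next two lemmas construct candidates, assuming (5).

**Lemma 2 (Attenuating the tail).** *There is a uniform $c>0$ such that a candidate exists whenever*
$$|e|\le c\,\Delta\max\{1/D,\ G^{-1/2}e^{-2GT}\}.$$

**Proof.** For the first term we use the classical candidate, which applies $\bar u$ unchanged. Its trajectory stays within $e^{LT}|e|$ of $\bar x$, so
$$E'-E\le T\big(2De^{LT}|e|+e^{2LT}|e|^2\big).$$
By (5), condition (6) holds if $|e|\le c\Delta/D$ with $c$ small.

For the second term, let $G<\infty$ and define
$$\omega(t)=e^{-2(L+2G)(S-t)},\qquad N_0=\|\omega^{1/2}\bar u\|_2,\qquad N=N_0+r_\Phi,$$
where $r_\Phi=\max_\Phi|x|$. For $0<\gamma\le r_\Phi/(2T)$, put $\delta=\gamma\Delta/N\le1/2$, and suppose that
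$$e^{(L+2G)T}|e|\le\gamma\Delta=\delta N .$$
Apply the input $(1-\delta\omega)\bar u$, which lies in $\mathcal U$ by convexity. Let $\bar x+z$ be the resulting trajectory, with $z(0)=e$.

Since $|f(x,u)|\le L|x|+G|u|$, Gronwall's inequality applied backwards from $S$ gives
$$(\omega^{1/2}|\bar x|)(t)\le r_\Phi e^{-2G(S-t)}+G\int_t^Se^{-2G(s-t)}(\omega^{1/2}|\bar u|)(s)\,ds .$$
Applied forwards to $z$, it gives
$$(\omega^{-1/2}|z|)(t)\le\delta Ne^{-2Gt}+\delta G\int_0^te^{-2G(t-s)}(\omega^{1/2}|\bar u|)(s)\,ds .$$
Young's convolution inequality, the Cauchy–Schwarz inequality and $G\ge1$ now yield
$$\|\omega^{1/2}\bar x\|_2\le N/2,\qquad \|\omega^{-1/2}z\|_2\le\delta N,\qquad |z(S)|\le2\sqrt G\,\gamma\Delta .$$
Using $\omega\le1$ and $\delta\le1/2$, we obtain
$$E'-E\le\delta N^2+\delta^2N^2-2\delta N_0^2+\delta^2N_0^2\le2\delta(N^2-N_0^2)\le4r_\Phi\gamma\Delta .$$
Thus (6) holds with $S'=S$ if $\gamma$ is a small uniform multiple of $G^{-1/2}$. $\square$

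To remove $G$ as well, we keep the values of the input and change only its timing. Define
$$F(s)=\begin{cases}s+\frac14,&0\le s\le\frac32,\\[2pt] 1+\frac13s^2,&s\ge\frac32,\end{cases}
\qquad
\tau_0=\int_0^\infty\frac{ds}{F(s)}=\ln7+\sqrt3\arctan\frac2{\sqrt3}>3.43 .$$
We also need that the plan has no sharp peak at the update instant. For a parameter $\Gamma>2$, the condition is
$$(t-t_k)\,|\hat x(t)|\le\Gamma\int_{t_k}^t\big(1+|\hat x|^2\big)\,ds .\tag{7}$$

**Lemma 3 (Compressing the tail).** *Let $Lh<\tau_0$. There is a uniform $c>0$ such that a candidate exists whenever $S\le h$, (7) holds at $t=t_{k+1}$, and $|e|\le c\Delta$.*

**Proof.** *Step 1: the weight.* Choose $\eta>0$ with $\int_0^\infty ds/(F(s)+\eta)>Lh$. For $\kappa(0)$ large enough, the solution of
$$\dot\kappa=-F(L\kappa)-\eta$$
is then positive on $[0,h]$. Put $g=\min\{2,L\kappa+\frac12\}$ and $q=\max\{L\kappa,\frac32\}$. Checking the two cases of $F$ gives
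$$2-g+L\kappa=q,\qquad \dot\kappa+g-1=-q^2/3-\eta .\tag{8}$$
Define $\omega$ by $\dot\omega=g\omega/\kappa$ and $\omega(h)=1$, so that $0<\omega(0)\le\omega\le1$. These functions, and the constants $c_0,c_1,C_1>0$ below, depend only on $L$ and $h$.

*Step 2: the trajectory.* For $0<\delta\le1/2$, solve
$$\dot y=(1-\delta\omega)f(y,\bar u),\qquad y(0)=\bar x(0)+e,$$
on $[0,S]$. In the time variable $\int_0^t(1-\delta\omega)\,ds$, this is a nominal trajectory with inputs in $\mathcal U$. Its duration and running cost satisfy
$$S-\delta h\le S'\le S,\qquad E'=\int_0^S(1-\delta\omega)\,\ell(y,\bar u)\,dt .$$
Let $z=(y-\bar x)/\delta$ and $\zeta=z+\omega\bar x$. The velocity $\dot{\bar x}$, for which we have no uniform bound, cancels in $\dot\zeta$:
$$\dot\zeta=\phi+\dot\omega\bar x,\qquad \phi=\frac{1-\delta\omega}{\delta}\big(f(y,\bar u)-f(\bar x,\bar u)\big),\qquad|\phi|\le L|z|.\tag{9}$$

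*Step 3: the cost.* Let $Z=\kappa|\zeta|^2/\omega$. Using $\omega\bar x=\zeta-z$, then $g\le2$ and (8), we find
$$
\begin{aligned}
\omega\big(\dot Z+2\bar x^\top z-\omega|\bar x|^2\big)
&=(\dot\kappa+g-1)|\zeta|^2+(4-2g)\zeta^\top z+2\kappa\zeta^\top\phi-3|z|^2\\
&\le-\eta|\zeta|^2-3\big(|z|-q|\zeta|/3\big)^2 .
\end{aligned}
$$
The last expression is negative definite in $(|\zeta|,|z|)$, uniformly on $[0,h]$. Since $|\bar x|\le(|\zeta|+|z|)/\omega(0)$, it follows that
$$\dot Z+2\bar x^\top z-\omega|\bar x|^2\le-c_0\big(|\bar x|^2+|z|^2\big).$$
On the other hand,
$$(1-\delta\omega)|y|^2\le|\bar x|^2+\delta\big(2\bar x^\top z-\omega|\bar x|^2\big)+\delta^2\big(|\bar x|^2+2|z|^2\big).$$
Let $\delta\le c_0/2$. Integrate the last two inequalities, use $Z(S)\ge0$, and add the input cost. As $\zeta(0)=e/\delta+\omega(0)\bar x(0)$, we obtain
$$E'-E\le\delta\big(C_1|\bar x(0)|^2+C_1|e|^2/\delta^2-c_1E\big).\tag{10}$$
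Gronwall's inequality in (9) also gives, after enlarging $C_1$,
$$|\zeta(S)|\le C_1\big(|e|/\delta+|\bar x(0)|+\sqrt E\big).\tag{11}$$

*Step 4: the choice of $\delta$.* Put $N=1+|\bar x(0)|+\sqrt E$ and $\delta=\gamma\Delta/N$, where $\gamma T\le\min\{1,c_0\}/2$. Suppose that
$$|e|\le\min\{1,\sqrt{c_1/C_1}\}\,\gamma\Delta .$$
Then $C_1|e|^2/\delta^2\le c_1N^2$, while $N^2-E\le2N(1+|\bar x(0)|)$. Hence (10), (7) and (5) give
$$E'-E\le\gamma(C_1+2c_1)\,\Delta\,(1+|\bar x(0)|)\le\gamma(C_1+2c_1)(1+\Gamma)(1+2/\ell_0)\,I_k .$$
Finally, $y(S)=(1-\delta\omega(S))\bar x(S)+\delta\zeta(S)$, and $\delta|\zeta(S)|\le2C_1\gamma\Delta$ by (11). All three conditions in (6) therefore hold for a small uniform $\gamma$. $\square$

## 4 Event-triggered strategy

Condition (7) involves only the plan, so it can be evaluated as soon as the OCP has been solved. It excludes few instants.

**Lemma 4.** *For any plan and any $0<\Delta\le T_k$, the instants in $[t_k+\Delta/2,\,t_k+\Delta]$ that violate (7) have measure at most $2\Delta/\Gamma^2$.*

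**Proof.** Let $Y(t)$ be the integral in (7). At a violating instant, $\dot Y/Y^2>\Gamma^2/\Delta^2$. The integral of $\dot Y/Y^2$ over the interval is at most $1/Y(t_k+\Delta/2)\le2/\Delta$. $\square$

We now put a floor under the horizon of [1].

**Algorithm 1 (Event-triggered MPC with a horizon floor).** Fix $0<\bar\Delta\le h\le T_0$, $\alpha\in(0,1)$ and $\Gamma>2$.

(i) At $t_k$, solve Problem 1 with horizon $T_k$ and apply the plan.

(ii) If $T_k>h$, let $t_{k+1}$ be the earlier of $t_k+\bar\Delta$ and the instant given by the triggering rule of [1].

(iii) If $T_k=h$, let $t_{k+1}$ be the last instant in $[t_k+\bar\Delta/2,\,t_k+\bar\Delta]$ that satisfies (7).

(iv) Set $T_{k+1}=\max\{h,\ T_k^*-\alpha\Delta_k\}$ and return to (i). Switch to $u=Kx$ as soon as the state enters $\Phi$. $\square$

By Lemma 4, step (iii) is well defined, and it differs from sampling with period $\bar\Delta$ by a fraction at most $2/\Gamma^2$ of the period. Once the horizon equals $h$, it stays there.

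## 5 Stability analysis

We first treat constant horizons, and then Algorithm 1.

**Theorem 1.** *Let Assumptions 1–3 hold, and consider any scheme with $T_k\equiv T$ and $x(t_0)\in\mathcal X(T)$. In each of the following cases, there is a uniform $c>0$ for which the scheme succeeds.*

*(i) The update instants are arbitrary, and $|w|\le c\max\{1/D,\ G^{-1/2}e^{-2GT}\}$.*

*(ii) For a fixed $h<\tau_0/L$, all updates satisfy $T-\Delta_k\le h$ and (7), and $|w|\le c$.*

**Proof.** If $|w|\le\rho$, Gronwall's inequality gives
$$|x(t)-\hat x(t)|\le\rho e^{LT}(t-t_k)\qquad\text{on }[t_k,t_{k+1}].$$
Suppose that the state has not entered $\Phi$ by time $t_{k+1}$. For small $c$, Lemma 1 applies, with the candidate of Lemma 2 in case (i) and that of Lemma 3 in case (ii). By induction, all OCPs up to $t_{k+1}$ are feasible and
$$0\le V_{k+1}\le V_0-\tfrac12b\ell_0(t_{k+1}-t_0).$$
The update instants do not accumulate, so the state enters $\Phi$ within time $T+2V_0/(b\ell_0)$. $\square$

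**Theorem 2.** *Let Assumptions 1–3 hold and let $Lh<\tau_0$. There is $c>0$, depending only on $L,P,K,\varepsilon,\varepsilon_f,\beta,h,\Gamma$, such that Algorithm 1 succeeds from every $x(t_0)\in\mathcal X(T_0)$ whenever*
$$\|w\|_P\le\min\{\tilde w,c\}.$$
*The state then remains in $\Phi$.*

**Proof.** While $T_k>h$, the next OCP is feasible by (4) and the monotonicity of $\mathcal X$. If also $T_{k+1}>h$, then $T_k^*>h$, so
$$T_{k+1}\le T_k-\alpha\min\{h,\underline\Delta,\bar\Delta\}.$$
After finitely many updates, either the state has entered $\Phi$ or the horizon equals $h$. In the latter case, Theorem 1(ii) applies with $T=h$. Invariance follows from $\tilde w\le\lambda\varepsilon$. $\square$

**Remark 1.** The constant $c$ does not depend on $T_0$. For large $T_0^*$, Theorem 2 therefore keeps exactly the bound (3) of [1]. It does not keep the arrival time $T_0^*/\alpha$ proved there, since our bound on that time depends on the cost. $\square$

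## 6 A counterexample

We now show that $\tau_0$ cannot be replaced by any number above $2\pi$, and that Theorem 1(i) has the right order.

**Theorem 3.** *Let $L>0$, $T>h>2\pi/L$ and $\beta\ge0$. There are $P,K,\varepsilon,\varepsilon_f$ and a constant $C$, depending only on these numbers, with the following property. For all finite $D,G\ge C$, there is a smooth planar plant, affine in its single input, that satisfies Assumptions 1–3 and (2). It has an initial state such that, for every scheme with*
$$T_k\le T,\qquad T_k-\Delta_k\ge h\qquad\text{for all }k,\tag{12}$$
*some continuous disturbance with*
$$|w|\le C\max\{1/D,\ e^{-G/C}\}$$
*keeps the state outside $\Phi$ forever. All OCPs along this run are feasible and have minimizers.*

The input moves the state along a spiral of large radius $d$. The initial state is close to the target but one full turn away from it, and the turn costs about $4\pi d^2$. A drift of speed $M/d$ shrinks the spiral, so each unit of waiting saves an amount of order $M$. For large $M$, every plan waits as long as it can. A disturbance that cancels the drift then makes the scheme wait forever.

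**The plant.** A change of the time unit alters $G$, $P$ and $w$ only by constant factors. We may therefore assume $L>1$ and $h>2\pi$. Fix the constants
$$\eta=\min\{1,h-2\pi\},\quad C_0=16T+2,\quad M=\frac{2C_0}{\eta},\quad B=\frac{8\sqrt{C_0T}}{\eta},\quad\Lambda=130M .$$
For a large parameter $d$, put
$$m=\frac M{d^2},\qquad g=\Lambda\ln d,\qquad\mu=\frac1{2\pi}\ln\Big(1+\frac4d\Big),\qquad\theta_1=\frac Bd .$$

Identify $\mathbb R^2$ with $\mathbb C$. Let $\chi:\mathbb C\to[0,1]$ be a fixed smooth function, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Choose $\nu>0$ so that $\nu\chi(x)x$ has Lipschitz constant at most $(L-1)/2$. Let $\Pi$ be a smooth, radial, $1$-Lipschitz map that is the identity on the disc of radius $2d$ and is bounded by $3d$. Take $\mathcal U=[-d/g,d/g]$, write $v=gu/d\in[-1,1]$, and set
$$f(x,u)=v\,(i-\mu)\,\Pi(x+d)-m(1-\chi(x))(x+d)-\nu\chi(x)x .\tag{13}$$
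The state will be trapped on the arc
$$\Sigma=\{(d+4)e^{(i-\mu)\theta}-d:\ |\theta|\le\theta_1\}.$$
It contains the point $4$ and, for large $d$, lies outside the disc of radius $3$.

Take $K=0$ and $P=I/(2\nu)$. Choose $\varepsilon$ and $\varepsilon_f$ so that $\Phi$ and $\Phi_f$ are the discs of radii $1$ and $1/2$. The next lemma is proved in the Appendix.

**Lemma 5.** *Let $d$ be large enough. From every point of $\Sigma$, with parameter $\theta(0)$, the OCP with any horizon $T'\in[h,T]$ is feasible. For every plan, $\theta(t)=\theta(0)+\int_0^tv\,ds$ satisfies $|\theta(t)|\le\theta_1$ on $[0,T'-h]$.*

**Proof of Theorem 3.** The Lipschitz constant of (13) in $x$ is at most
$$\sqrt{1+\mu^2}+O(md)+(L-1)/2,$$
which is below $L$ for large $d$. On $\Phi$ we have $f(x,0)=-\nu x$, so (1) holds. Also $\ell_0=1$ and $\ell_1\le1/4$. Thus Assumptions 1–3 hold. The plant is input-affine, $\mathcal U$ is compact and convex, and the cost is convex in $u$, so feasible OCPs have minimizers by Filippov's existence theorem.

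The input gain is at most $4g$. Along nominal trajectories, the rate of change of $|x+d|$ is at most $3\mu d+m|x+d|+2\nu$ in absolute value. Hence $|x+d|\le d+O(1)$ on $\mathcal X(T)$, and so $|x|\le3d$ there. Therefore (2) holds with
$$d=\min\{D/3,\ e^{G/(4\Lambda)}\}.$$

Start from $x(t_0)=4$ and run the scheme with $w=m(x+d)$. Near $\Sigma$, the plant becomes $\dot x=v(i-\mu)(x+d)$. Thus $x=(d+4)e^{(i-\mu)\theta}-d$, with the same angle $\theta$ as in the current plan. By Lemma 5, (12) and induction on $k$, the state stays on $\Sigma$ and all OCPs are feasible. The resulting signal $w(t)$ is continuous, and $|w|\le m(d+5)\le2M/d$. $\square$

**Remark 2 (Consequences).** Algorithm 1 with floor $h$ always has $T_k-\Delta_k\ge h-\bar\Delta$. Theorem 2 therefore holds for $Lh<\tau_0$ and fails for $L(h-\bar\Delta)>2\pi$. For small $\bar\Delta$, the two limits differ by a factor less than two. On the same plants (13), the scheme of [1] with $T_0=T$ accepts $\|w\|_P\le(1-\alpha)\lambda\varepsilon_fe^{-LT}$ for every large $d$. Its advantage over long constant horizons is thus real and unbounded. $\square$

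**Remark 3 (Scope).** Condition (12) excludes rules that execute a plan to its end, since the remaining horizon then also shrinks to zero. The number $2\pi/L$ is the least possible period of a nonconstant periodic orbit of an $L$-Lipschitz vector field [16]. This suggests that a smaller threshold would need a manoeuvre with several different input values. $\square$

## 7 Conclusions

We have studied how much horizon shrinking is needed for a disturbance bound that is independent of the state domain and of the input gain. Under Assumptions 1–3 and the sampling condition (7), any floor below $3.43/L$ is admissible. With frequent updates, no floor above $2\pi/L$ is admissible in general. Beyond that value, the worst-case margin of a constant horizon is of order $\max\{1/D,e^{-\Theta(G)}\}$, for the terminal ingredients of Theorem 3. We have not determined the exact threshold between $3.43$ and $2\pi$, nor whether (7) can be dropped.

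## Appendix A. Proof of Lemma 5

All $o(1)$ terms refer to $d\to\infty$ and are uniform in the initial point, the horizon and the input.

*Step 1: reduction to the angle.* Put $\theta_2=2\pi-\theta_1$ and
$$r(t,\theta)=(d+4)e^{-mt-\mu\theta},\qquad X(t,\theta)=re^{i\theta}-d .$$
Only $t\le T$ and $|\theta|\le T+1$ occur. In this range, $r-d=4-2\theta/\pi+o(1)$ and
$$|X|^2=(r-d)^2+e^{-mt}W(\theta),$$
where
$$W(\theta)=2d(d+4)e^{-\mu\theta}(1-\cos\theta)=(1+o(1))\,4d^2\sin^2(\theta/2).$$
In particular, $W\ge B^2/2$ on $[\theta_1,\theta_2]$, and $r-d>2$ for $\theta\le\pi/2$. Hence $|X|>2$ whenever $\theta\le\theta_2$. By (13), a nominal trajectory from $\Sigma$ equals $X(t,\theta(t))$ until $\theta$ first reaches $\theta_2$. Every feasible trajectory must reach this angle.

The input cost is $u^2=\varrho v^2$, with $\varrho=(d/g)^2$. For $\vartheta\in[\theta_1,\theta_2]$, define the least cost per unit angle,
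$$\psi(\vartheta)=\min_{0<v\le1}\big(W(\vartheta)/v+\varrho v\big).$$
The minimum is attained at $v^\circ=\min\{1,\sqrt{W/\varrho}\}$, and $W\le\psi\le5d^2$. For $0\le v\le1$,
$$W+\varrho v^2\ge\psi v+W\,(1-v/v^\circ)^2 .\tag{14}$$
Indeed, this is an identity if $W\le\varrho$. Otherwise $\psi=W+\varrho$, and (14) reads $(1-v)(W-\varrho v)\ge W(1-v)^2$. Moreover,
$$\int_{\theta_1}^{\theta_2}\Big(\frac1{v^\circ}-1\Big)d\vartheta\le\int_{\theta_1}^{\theta_2}\sqrt{\varrho/W}\,d\vartheta=\frac{(2+o(1))\ln\cot(\theta_1/4)}{g}\le\frac3\Lambda .\tag{15}$$

*Step 2: an upper bound on the optimal cost.* Let
$$t^\circ(\vartheta)=T'-(\theta_2-\vartheta),\qquad J^\circ=\int_{\theta_1}^{\theta_2}e^{-mt^\circ(\vartheta)}\psi(\vartheta)\,d\vartheta .$$
Consider the input that moves $\theta$ to $0$, waits there, moves to $\theta_1$, crosses to $\theta_2$ at speed $v^\circ$, and moves to $2\pi$, finishing at time $T'$. Each of the three short moves takes time $1/g$ at constant speed. By (15), the moves and the crossing take at most $2\pi+4/\Lambda\le h$, so the waiting time is nonnegative.

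During the short moves, $|u|\le B$ and the state is bounded independently of $d$, so they cost $o(1)$. In the last one, (13) differs by a bounded term from the equation satisfied by $X$. The final state is therefore $X(T',2\pi)+O(1/g)=o(1)$. This proves feasibility, and the terminal cost is $o(1)$.

During the wait and the crossing, $(r-d)^2\le16$. The angle $\vartheta$ is crossed no earlier than $t^\circ(\vartheta)-4/\Lambda$. Replacing $\varrho v^2$ by $e^{-mt}\varrho v^2$ changes the cost by at most $m\varrho T^2=o(1)$. Thus the optimal cost $J^*$ satisfies
$$J^*\le J^\circ+\frac{4m}{\Lambda}\cdot2\pi\cdot5d^2+16T+o(1)\le J^\circ+C_0 .\tag{16}$$

*Step 3: a lower bound on the cost of a plan.* Fix a plan, and let $t(\vartheta)$ be the first time its angle equals $\vartheta$. Since $|v|\le1$, we have $t(\vartheta)\le t^\circ(\vartheta)$. On $[0,t(\theta_2)]$, define
$$\Theta(t)=\max\Big\{\theta_1,\ \max_{s\le t}\theta(s)\Big\},\qquad q=\dot\Theta/v^\circ(\Theta).$$
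At almost every time with $\dot\Theta>0$, we have $\theta=\Theta$, $v=\dot\Theta$, and the angle is reached for the first time. Use (14) at these times, and $\ell\ge e^{-mt}W(\theta)$ at the others. This gives
$$J^*\ge\int_{\theta_1}^{\theta_2}e^{-mt(\vartheta)}\psi\,d\vartheta+e^{-mT}\int_0^{t(\theta_2)}W(\theta)(1-q)^2dt .$$
Comparing with (16), we obtain
$$\int_{\theta_1}^{\theta_2}\big(e^{-mt(\vartheta)}-e^{-mt^\circ(\vartheta)}\big)\psi\,d\vartheta\le C_0,\tag{17}$$
$$\int_0^{t(\theta_2)}W(\theta)(1-q)^2dt\le2C_0 .\tag{18}$$
Both integrands are nonnegative.

*Step 4: the plan leaves late.* Let $t_b=t(\pi/2)$. If $t_b\le t^\circ(\pi/2)-\eta/2$, then $t(\vartheta)\le t^\circ(\vartheta)-\eta/2$ for all $\vartheta\in[\theta_1,\pi/2]$. The left side of (17) would then be at least
$$e^{-mT}\,\frac{m\eta}2\int_{\theta_1}^{\pi/2}W\,d\vartheta=(1+o(1))(\pi-2)C_0>C_0 .$$
Hence $t_b\ge T'-3\pi/2-\eta/2$.

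Let $t_a$ be the last time before $t_b$ at which $\theta=\theta_1$. On $[t_a,t_b]$ we have $W\ge B^2/2$, so (18) and the Cauchy–Schwarz inequality give
$$\int_{t_a}^{t_b}(1-q)\,dt\le\frac{2\sqrt{C_0T}}B=\frac\eta4 .$$
By (15), $\int_{t_a}^{t_b}q\,dt\le\pi/2+3/\Lambda\le\pi/2+\eta/4$. Consequently,
$$t_a\ge t_b-\pi/2-\eta/2\ge T'-2\pi-\eta\ge T'-h .$$

*Step 5: the plan makes no earlier excursion.* On $[0,t_a]$ we have $|\theta|\le\pi/2$. The upper bound holds because $t_a<t_b$. If the lower bound failed, the angle would spend time at least $\pi/4$ in $[-\pi/2,-\pi/4]$. There $q=0$ and $W\ge d^2/2$, contradicting (18).

Now
$$\partial_\theta|X|^2=2r\big[d\sin\theta-\mu(r-d\cos\theta)\big].$$
For $\theta_1\le|\theta|\le\pi/2$, we have $d|\sin\theta|\ge B-o(1)>1$ and $\mu|r-d\cos\theta|\le2/\pi+o(1)<1$. The derivative therefore has the sign of $\theta$.

On $[0,t_a]$, replace $\theta(t)$ by its projection onto $[-\theta_1,\theta_1]$. The new input equals the old one or zero almost everywhere, and the states at times $0$ and $t_a$ are unchanged. If $\theta$ had left $[-\theta_1,\theta_1]$, the state cost would decrease strictly, contradicting optimality. Hence $|\theta|\le\theta_1$ on $[0,t_a]\supset[0,T'-h]$. $\square$
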